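\documentclass{amsart}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Chain Reactions of Cooperators on Grids with Random Asynchronous Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Prisoner's Dilemma process of Duffy and Janssen on the square grid, with cheating advantage $1<T<4/3$. A lone cluster of four cooperators is known to reach distance $R$ only with probability exponentially small in $R$. We construct clusters which, suitably spaced, wake one another in turn, each growing to about twice the diameter of the last. It follows that $k$ well-placed cooperators can produce $\Omega(k^4)$ cooperators with probability close to $1$, and that $k\gg\sqrt n$ well-placed cooperators convert almost all of the $n\times n$ torus with high probability. Such chains also arise by chance. If the vertices of the torus initially cooperate independently with probability $p=e^{-\sqrt{\log n}}$, then with high probability the largest ball ever filled by cooperators has radius $e^{\Theta(\sqrt{\log n})}$, and the process runs for at least $e^{\Omega(\sqrt{\log n})}$ rounds. Hence the polylogarithmic confinement of clusters known for smaller $p$ does not extend to all $p\to0$.
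\end{abstract}

\maketitle

\section{Introduction}

When players on a lattice imitate their most successful neighbours, cooperation can survive in clusters although defection is the better move in every single game. This was observed in simulations by Nowak and May \cite{NM}. Huberman and Glance \cite{HG} found that the outcome can change completely when the players update one at a time.

The long-run behaviour of such models is often decided by rare local patterns. Gravner \cite{G} gives a nucleation analysis of a spatial Prisoner's Dilemma, and Segovia-Martin \cite{SM} uses simulation to identify the patterns that sustain cooperation under synchronous updating. For other update rules, Evilsizor and Lanchier \cite{EL} and Foxall and Lanchier \cite{FL} obtain rigorous results by comparison with bootstrap percolation.

The closest work to ours is that of Duffy and Janssen \cite{DJ}, who introduced the process studied here. In each round the dissatisfied vertices update in a uniformly random order. For cheating advantage $1<T<4/3$, they show that a cluster of four cooperators in a field of defectors leaves a ball of radius $R$ with probability $e^{-\Omega(R)}$, and so has bounded expected final size \cite[Corollary 7, Theorem 8]{DJ}. On the $n\times n$ torus with initial density $n^{-1/2}\ll p\ll n^{-2/5}$, they deduce that with high probability every cluster grows as if alone and stays in a ball of radius $\log^2n$. This gives their bound on the final density \cite[Theorem 19]{DJ}. They suggest that the method extends to larger $p$, given an analysis of larger clusters and their interactions.

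In this paper we show that interactions place limits on any such extension. Our results, all for $1<T<4/3$, are as follows.
\begin{itemize}
\item A suitable set of $k$ cooperators produces $\Omega(k^4)$ cooperators with probability close to $1$ (Theorem \ref{thm:quartic}). On the torus, a suitable set of $k\gg\sqrt n$ cooperators gives final density $1-o(1)$ with high probability (Theorem \ref{thm:sqrt}).
\item A suitable set of $O(\log R)$ cooperators fills a ball of radius $R$ with probability at least $e^{-O(\log^2R)}$ (Theorem \ref{thm:log}).
\item From a random start with $\log\log n\ll\log(1/p)\ll\log n/\log\log n$, with high probability some cluster outgrows every fixed power of $\log n$. At $p=e^{-\sqrt{\log n}}$ the largest ball ever filled has radius $e^{\Theta(\sqrt{\log n})}$ (Theorem \ref{thm:random}).
\item From a random start with $0<p\le n^{-2/3}$, cooperators take over any fixed fraction less than $1$ of the torus with probability at least $e^{-O(\log n\log(1/p))}$ (Theorem \ref{thm:rare}).
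\end{itemize}
The sets we construct are not connected. For comparison, in two-neighbour bootstrap percolation the perimeter of the infected set never increases, so $k$ vertices infect at most $k^2$ however they are placed. Similarly, the majority processes of Flocchini et al.\ \cite{F} need $\Omega(n)$ vertices to convert the whole torus. We know of no earlier superquadratic example for the present process.

We borrow from \cite{DJ} the observation that a skew rectangle grows one layer at a time, with a coin toss at a corner choosing the next layer. The idea of finding a rare seed somewhere in a large torus is standard in bootstrap percolation \cite{AL}. We add two ingredients. First, a finished cluster can act as a wall which blocks the choices that would stop a neighbouring cluster from growing. Second, a cluster can be held still by a single cooperator, which defects exactly when that wall is complete. Section \ref{sec:chain} gives the construction in the infinite grid, and Section \ref{sec:torus} applies it to the torus.

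\section{Preliminaries}

The graph is the infinite square grid, with finitely many cooperators, or the $n\times n$ toroidal grid. We identify a configuration with its set of \emph{cooperators}. The other vertices are \emph{defectors}. Let $\nu(x)$ be the number of cooperators adjacent to $x$. A cooperator scores $\nu(x)$ and a defector scores $T\nu(x)$, where $1<T<4/3$ throughout. A vertex $x$ is \emph{weak} if the highest score in its closed neighbourhood $N[x]$ belongs to the opposite strategy, and \emph{strong} otherwise. For our range of $T$ this means the following.
\begin{itemize}
\item[(W1)] A defector $x$ is weak if and only if it has a cooperator neighbour $y$ with $\nu(y)>\nu(w)$ for every defector $w\in N[x]$.
\item[(W2)] A cooperator $x$ is weak if and only if it has a defector neighbour $w$ with $\nu(w)\ge\nu(y)$ for every cooperator $y\in N[x]$.
\end{itemize}
Whether $x$ is weak depends only on the vertices within distance $2$ of $x$. In (W1) we necessarily have $\nu(y)\in\{2,3\}$.

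In round $t=0,1,\dots$ the vertices that are weak in $C_t$ are visited in a uniformly random order, and each changes strategy if it is weak when visited. The result is $C_{t+1}$. We generate the orders from independent uniform \emph{marks} in $[0,1]$, one for each vertex and round. A configuration with no weak vertex is \emph{stable}. If the process reaches one, it \emph{terminates}, and on the torus $r_f$ denotes the final density of cooperators.

A \emph{cluster} is a connected component of cooperators. A \emph{cross} is a set $N[x]$ of five cooperators. A defector is \emph{isolated} if $\nu=4$, and a cooperator is \emph{persistent} if it never defects again. Distances and balls refer to the graph metric, and logarithms are natural. We write $f\ll g$ for $f/g\to0$, and a.a.s.\ for ``with probability tending to $1$ as $n\to\infty$''.

The first lemma is a form of \cite[Propositions 1 and 2]{DJ}.

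\begin{lemma}\label{lem:cross}
If no vertex of a cross is adjacent to an isolated defector, then the vertices of the cross are strong and persistent.
\end{lemma}

\begin{proof}
A cooperator with $\nu=4$ is strong, and so is a defector adjacent to a defector with $\nu=3$. Hence no update creates an isolated defector. By (W2), a vertex of an intact cross can be weak only if it is adjacent to an isolated defector.
\end{proof}

\begin{lemma}\label{lem:union}
Let $C$ be a union of sets at pairwise distance at least $2$. A defector that is weak in $C$ is weak in the configuration formed by one of these sets alone.
\end{lemma}

\begin{proof}
Take $x$ and $y$ as in (W1), and delete all the sets except the one containing $y$. This leaves $\nu(y)$ unchanged and increases no value of $\nu$. Each deleted cooperator becomes a defector with $\nu=0$. So (W1) still holds.
\end{proof}

\section{Evolution of Chains of Clusters in the Infinite Grid}\label{sec:chain}

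We turn the grid through $45^\circ$. Its vertices are now the pairs $(u,v)\in\mathbb Z^2$ with $u+v$ even, and the neighbours of $(u,v)$ are the four vertices $(u\pm1,v\pm1)$. Graph distance is given by the maximum norm, so balls are squares. A product of intervals denotes the set of vertices it contains.

Put $q=(2,-2)$ and $z=(-1,-1)$. For integers $\alpha\le-1$, $\beta\ge3$, $\gamma\ge7$ and $\delta\le-9$, define the L-shaped set
\[
B(\alpha,\beta,\gamma,\delta)=\Big(\big([\alpha,\gamma]\times[0,\beta]\big)\cup\big([3,\gamma]\times[\delta,\beta]\big)\cup\{q\}\Big)\setminus\{(3,-3),(4,-4)\}.
\]
Its \emph{corners} are the points
\[
P_0=(\alpha,0),\quad P_1=(\alpha,\beta),\quad P_2=(\gamma,\beta),\quad P_3=(\gamma,\delta),\quad P_4=(3,\delta).
\]
Its west, north, east and south \emph{sides} are $P_0P_1$, $P_1P_2$, $P_2P_3$ and $P_3P_4$. A corner is \emph{sharp} if it is a vertex, and \emph{blunt} otherwise. We call the set a \emph{body} if exactly one corner is blunt. Every vertex of a body lies in a cross contained in the body.

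Moving a side outwards by one unit adds a row of vertices, the \emph{layer} of that side, and changes the type of both of its corners. So if the side ends at the blunt corner, the result is a body whose blunt corner is at the other end of that side. We list such a layer as $x_0,\dots,x_h$, starting from the old blunt corner. To \emph{sweep} the side is to add these vertices in order.

The two defectors at Euclidean distance $1$ from the blunt corner are its \emph{options}. At $P_1$, $P_2$ and $P_3$ they are the first vertices of the layers of the two sides that meet there. At $P_0$ and $P_4$ only one option begins a layer. The other, $(\alpha,-1)$ or $(2,\delta)$ respectively, is called an \emph{escape}.

\begin{lemma}\label{lem:body}
Let $B$ be a body in a field of defectors.
\begin{enumerate}
\item Every weak vertex is an option, and every option other than an escape is weak.
\item Let $x_0,\dots,x_h$ be the layer of a side ending at the blunt corner, and let $1\le\ell\le h$. The only weak vertex of the configuration $B\cup\{x_0,\dots,x_{\ell-1}\}$ is $x_\ell$. Every cooperator lies in a cross, except for $x_0$ when $\ell=1$.
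\end{enumerate}
\end{lemma}

\begin{proof}
None of these configurations has an isolated defector, so cooperators in crosses are strong. Say that a cooperator $y$ \emph{presses} an adjacent defector $x$ if $\nu(y)>\nu(x)$. Only pressed defectors can be weak.

Along a straight part of the boundary of $B$, cooperators and adjacent defectors all have $\nu=2$. A cooperator at a sharp corner has $\nu=1$, as do $q$ and $(3,-5)$. The only cooperators with $\nu=3$ are $(2,0)$, $(5,-3)$, $(5,-5)$ and $(4,-2)$; see Figure \ref{fig:relay}, ignoring $z$. The first three press nothing, since the defectors $(1,-1)$ and $(4,-4)$ have $\nu=3$. The last presses $(3,-3)$, which is strong because it is adjacent to $(4,-4)$. The only other pressed defectors are the two options.

Fix a side ending at the blunt corner. After a symmetry of the grid, it consists of the vertices $y_\ell=(2\ell,0)$ for $0\le\ell\le h$, the body lies in $v\le0$, the blunt corner is $(-1,0)$, and $x_\ell=(2\ell-1,1)$. The second option is $x'=(-2,0)$. In $B$ we have $\nu(y_0)=2$ and $\nu(x_0)=\nu(x')=1$, and the remaining two neighbours of $x_0$ have $\nu=0$. So $x_0$ is weak, which proves (1).

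Now add $x_0,\dots,x_{\ell-1}$. Then $\nu(x')=2$, and $x'$ is no longer pressed. We have $\nu(y_{\ell-1})=3$ and $\nu(x_\ell)=2$, and the defector neighbours of $x_\ell$ have $\nu\le1$. So $x_\ell$ is weak. The only other newly pressed defector is $(2\ell-2,2)$, when $\ell\ge2$. It is strong, because it is adjacent to $x_\ell$ and its only cooperator neighbour $x_{\ell-1}$ has $\nu=2$.

If $\ell\ge2$, the new cooperators lie in the crosses centred at $y_0,\dots,y_{\ell-2}$. If $\ell=1$, then $x_0$ is strong, because $\nu(y_0)=3$ and the defector neighbours of $x_0$ have $\nu\le2$.
\end{proof}

Thus at $P_1$, $P_2$ or $P_3$ the option visited first becomes a cooperator, the other does not, and the chosen side is swept at one vertex per round.

For an integer $a\ge1$, define the \emph{relay} and the \emph{stop} of \emph{tolerance} $a$ by
\[
Y_a=B(-1,3,7,-5-4a)\cup\{z\},\qquad Z_a=\big([2,4]\times[-2,0]\big)\cup\big([3,5]\times[-5-4a,-5]\big).
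\]
We call $z$ the \emph{latch}. It occupies the escape at the blunt corner $P_0$. The relay is a cluster of $31+10a$ cooperators. Both $Y_a$ and $Z_a$ contain $q$ and the \emph{guide} $\{3\}\times[-5-4a,-5]$.

\begin{figure}[ht]
\centering
\begin{minipage}{0.55\textwidth}
\begin{verbatim}
 v\u -5 -4 -3 -2 -1  0  1  2  3  4  5  6  7
   3  .     .     #     #     #     #     #
   2     .     .     #     #     #     #
   1  .     .     #     #     #     #     #
   0     .     .     #     #     #     #
  -1  .     .     z     .     #     #     #
  -2     .     .     .     q     #     #
  -3  o     o     o     .     .     #     #
  -4     o     o     o     .     .     #
  -5  o     o     o     .     #     #     #
  -6     o     o     o     .     #     #
  -7  o     o     o     .     #     #     #
  -8     o     o     o     .     #     #
  -9  o     o     o     .     #     #     #
\end{verbatim}
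\end{minipage}
\caption{The relay $Y_1$ consists of the vertices marked \texttt{\#}, \texttt{q} and \texttt{z}. Edges run diagonally. The preceding body will come to occupy the vertices marked \texttt{o}.}
\label{fig:relay}
\end{figure}

\begin{lemma}\label{lem:relay}
In a field of defectors, $Y_a$ and $Z_a$ are stable.
\end{lemma}

\begin{proof}
Adding $z$ to the body $Y_a\setminus\{z\}$ raises $\nu(-2,0)$ to $2$, so the option $(-2,0)$ is no longer pressed. It raises $\nu(0,0)$ to $3$, but the only defector adjacent to $(0,0)$ is $(1,-1)$, which also has $\nu=3$. The latch has $\nu=1$ and presses nothing. It is strong, since its defector neighbours have $\nu\le2$. The stop is a union of crosses and presses no defector.
\end{proof}

We now arrange relays so that each one grows around its predecessor. Let
\[
D_j=2^{3j/4},\qquad M_j=2^j+\lceil20D_j\rceil .
\]
Since $22\cdot2^{3/4}<38$, for $j\ge1$ we have
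\begin{equation}\label{eq:room}
M_j+2D_j\le2M_{j-1}-D_{j-1}.
\end{equation}
Choose integers $1\le i\le m/2$, and integer tolerances $1\le a_j\le D_j/10$ for $i\le j\le m+1$. For $i\le j\le m$ put $N_j=M_j+a_{j+1}+1$ and
\[
F_j(G,H)=B(-2-2G,\;4+2N_j,\;7+2M_j,\;-5-4a_j-2H).
\]
For integers $G,H\ge0$ this is a body with blunt corner $P_2$. Let
\[
O_i=(0,0),\qquad O_{j+1}=O_j+(7+2M_j,\;7+2N_j),
\]
and let \emph{frame $j$} be the coordinate system with origin $O_j$. If $F_j(G,H)$ is drawn in frame $j$, its blunt corner is the point $(0,-3)$ of frame $j+1$.

A \emph{chain of order $m$} consists of pieces $i,\dots,m+1$, where piece $j$ is drawn in frame $j$. Piece $i$ is $F_i(G_i,H_i)$ with $G_i=H_i=M_i$. For $i<j\le m$, piece $j$ is the relay $Y_{a_j}$. Piece $m+1$ is the stop $Z_{a_{m+1}}$.

Start the process from a chain in a field of defectors. We say that the chain \emph{fires} in a ball $\Lambda$ if the following hold, where $K$ is a sufficiently large absolute constant.
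\begin{itemize}
\item[(F1)] All cooperators are always at distance at least $3$ from the complement of $\Lambda$.
\item[(F2)] Until termination, exactly one vertex changes in each round, and no vertex changes twice.
\item[(F3)] In the final configuration, all but at most $K2^{7m/4}$ vertices of $\Lambda$ cooperate, no defector is isolated, and some ball of radius $2^m$ is covered by crosses.
\end{itemize}
A chain that fires terminates within $|\Lambda|$ rounds. Whether it fires depends only on the marks in $\Lambda$.

Below, a \emph{geometric} variable takes the value $g\ge0$ with probability $2^{-g-1}$. It has mean $1$ and variance $2$.

\begin{proposition}\label{prop:fire}
For $i<j\le m$ let $X_j$, $G_j$ and $H_j$ be sums of $M_j$, $N_j+1$ and $M_j$ geometric variables respectively, all independent. There is a ball $\Lambda$ of radius $2^{m+1}+O(2^{3m/4})$ such that the probability that the chain fires in $\Lambda$ is at least the probability that
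\begin{equation}\label{eq:good}
|X_j-M_j|\le a_{j+1},\qquad|G_j-M_j|\le D_j,\qquad|H_j-M_j|\le D_j\qquad\text{for all }i<j\le m.
\end{equation}
\end{proposition}

\begin{proof}
We describe an intended run driven by fair coins, and then check that the process follows it.

\emph{Step 1: The intended run.} The run has stages $j=i+1,\dots,m$, and only piece $j$ changes during stage $j$. First its latch defects, leaving a body with blunt corner $P_0$. The body then repeatedly sweeps a side ending at its blunt corner. At $P_0$ and $P_4$ there is only one such side. At the other corners a fair coin chooses, with one exception given below.

Each time the blunt corner reaches $P_1$, it therefore makes a geometric number of round trips to $P_0$ before moving to $P_2$. Each round trip decreases $\alpha$ by $2$. On the first arrival at $P_2$ the body is $B(-2-2g,4,7,-5-4a_j)$, with $g$ geometric. From then on the blunt corner makes excursions from $P_2$, of two kinds.
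\begin{itemize}
\item A \emph{north excursion} increases $\beta$ by $2$ and decreases $\alpha$ by twice a geometric variable.
\item An \emph{east excursion} increases $\gamma$ by $2$ and decreases $\delta$ by twice a geometric variable.
\end{itemize}
The exception is that after $M_j$ east excursions, all further excursions go north. The stage ends when $N_j$ north excursions are complete.

Let $X_j$ be the number of north choices that the coins at $P_2$ make before their $M_j$th east choice. Let $G_j$ be the sum of the first $N_j+1$ geometric variables at $P_1$, and $H_j$ the sum of the first $M_j$ at $P_3$. These have the stated joint distribution. Assume \eqref{eq:good} from now on. Then
\begin{equation}\label{eq:window}
1\le N_j-X_j\le2a_{j+1}+1 .
\end{equation}
So stage $j$ contains all $M_j$ east excursions, ends with a north excursion, and leaves piece $j$ equal to $F_j(G_j,H_j)$. We then call the piece \emph{finished}. Piece $i$ is finished from the start.

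We claim that in every configuration of this run, the weak vertices are exactly those that the rules above allow to change next. When there are two, they are the options at one corner. Each is visited first with probability $1/2$, and the other is then strong. The claim therefore couples the process to the intended run, with one change per round. Steps 2 to 5 prove the claim.

\emph{Step 2: Separation of the pieces.} Work in frame $j+1$. Throughout the run, piece $j$ lies in the quadrant $Q=\{u\le0,\ v\le-3\}$, and all earlier pieces lie in $Q-(7,7)$. Apart from $z$ and $q$, piece $j+1$ lies in $\{v\ge0\}\cup\{u\ge3\}$, which is at distance $3$ from $Q$. Hence vertices of different pieces are at distance at least $3$, except for the following pairs at distance $2$:
\begin{equation}\label{eq:close}
q\text{ and }(0,-4),\qquad z\text{ and }(-3,-3),\qquad z\text{ and }(-1,-3).
\end{equation}
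The only defectors that can be adjacent to two pieces are $(1,-3)$, $(0,-2)$ and $(-2,-2)$. The first two are adjacent to each other, and the third is adjacent to the defector $(-3,-1)$. So no defector is isolated.

\emph{Step 3: Unintended defectors are strong.} By Lemmas \ref{lem:union}, \ref{lem:body} and \ref{lem:relay}, there are three kinds of defector to consider. In each case all cooperator neighbours have $\nu\le2$, so it suffices to find a defector with $\nu\ge2$ in the closed neighbourhood.

\emph{(a) The options of a finished piece $j$.} In frame $j+1$ these are the adjacent vertices $(0,-2)$ and $(1,-3)$. The second is adjacent to the two cooperators $(0,-4)$ and $q$. So both are strong.

\emph{(b) The east option at $P_2$ during stage $j$, after $M_j$ east excursions.} In frame $j+1$ we have $P_2=(0,\tau)$ with $\tau$ odd, and the option is $(1,\tau)$. The first such value of $\tau$ is $-3-2(N_j-X_j)$. By \eqref{eq:window}, we have $-5-4a_{j+1}\le\tau\le-5$ until the piece is finished. So one of the defectors $(2,\tau\pm1)$ is adjacent to two vertices of the guide of piece $j+1$.

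\emph{(c) The escapes during stage $j$.} Work in frame $j$. The north side of the finished piece $j-1$ contains $(u,-3)$ for all odd $u$ with
\[
-9-2(M_{j-1}+G_{j-1})\le u\le-1 .
\]
Its east side contains $(0,v)$ for all even $v$ with
\[
-12-2(M_{j-1}+H_{j-1})\le v\le-4 .
\]
By \eqref{eq:room} and \eqref{eq:good},
\begin{equation}\label{eq:walls}
G_j\le M_{j-1}+G_{j-1},\qquad H_j+2a_j\le M_{j-1}+H_{j-1}.
\end{equation}
An escape $(\alpha,-1)$ has $\alpha$ odd and $-1-2G_j\le\alpha\le-1$. Its defector neighbour $(\alpha-1,-2)$ is adjacent to $(\alpha,-3)$ and $(\alpha-2,-3)$, which cooperate by \eqref{eq:walls}. An escape $(2,\delta)$ has $\delta$ even and $-4-4a_j-2H_j\le\delta\le-10$. Its defector neighbour $(1,\delta-1)$ is adjacent to $(0,\delta)$ and $(0,\delta-2)$, which cooperate by \eqref{eq:walls}.

\emph{Step 4: Intended defectors are weak.} Let $x$ be a defector that may be added next in stage $j$. It is weak for piece $j$ alone, by Lemma \ref{lem:body}. It lies in $\{v\ge0\}\cup\{u\ge3\}$ in frame $j$, and in $Q$ in frame $j+1$. As in Step 2, it is at distance at least $3$ from the other pieces, and hence weak, unless it is one of the three vertices of $Q$ in \eqref{eq:close}. These are added in the last north excursion. We check them in frame $j+1$.

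The vertex $(0,-4)$ begins the outward sweep. It has $\nu=1$, and its cooperator neighbour $(-1,-5)$ has $\nu=2$. Its defector neighbours $(1,-5)$, $(1,-3)$ and $(-1,-3)$ have $\nu=1$, $1$ and $0$. So it is weak.

The vertices $(-3,-3)$ and $(-1,-3)$ end the return sweep. Each, when its turn comes, has $\nu=2$ and a cooperator neighbour with $\nu=3$. Its defector neighbours lie on the line $v=-2$. The only cooperators they can be adjacent to are $z$ and the previous vertex of the layer, so they have $\nu\le2$. Hence both vertices are weak in turn.

\emph{Step 5: Cooperators.} By Lemma \ref{lem:cross} and Step 2, cooperators in crosses are strong. This leaves the latches, and the first vertex $x_0$ of a sweep just after it is added.

The vertex $x_0$ is strong by Lemma \ref{lem:body} if it is at distance at least $3$ from the other pieces. Otherwise it is $(0,-4)$ in frame $j+1$. Then its cooperator neighbour has $\nu=3$ and its three defector neighbours have $\nu=2$, $2$ and $1$, so it is again strong.

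The latch $z$ of piece $j+1$ has the cooperator neighbour $(0,0)$, with $\nu=3$. Its defector neighbours $(-2,0)$ and $(0,-2)$ have $\nu\le2$. Its remaining neighbour $(-2,-2)$ has $\nu=3$ if both $(-3,-3)$ and $(-1,-3)$ cooperate, and $\nu\le2$ otherwise. By (W2), the latch is weak exactly when piece $j$ is finished. This proves the claim, and with it (F2).

\emph{Step 6: The final shape.} By \eqref{eq:walls} and the bound on $a_{m+1}$, no piece extends further west or south than its predecessor. So the run takes place in the rectangle with opposite corners
\[
(-2-2M_i,\;-5-4a_i-2M_i)\qquad\text{and}\qquad O_{m+1}+(5,0).
\]
Both of its side lengths are $2M_i+2\sum_{j=i}^mM_j+O(D_m)=2^{m+2}+O(D_m)$. Hence (F1) holds for a ball $\Lambda$ of radius $2^{m+1}+O(D_m)$, and $|\Lambda|=8\cdot4^m+O(2^{7m/4})$.

The finished piece $j$ has $6\cdot4^j+O(2^{7j/4})$ vertices. Since $i\le m/2$, these sizes also sum to $8\cdot4^m+O(2^{7m/4})$. Finally, the finished piece $m$ contains the square $[0,2^{m+1}]^2$ of frame $m$, which is a ball of radius $2^m$. This proves (F3).
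\end{proof}

From now on each chain comes with its ball $\Lambda$. Large tolerances make a chain reliable, and small tolerances make it cheap.

\begin{lemma}\label{lem:two}
For all sufficiently large $m$ the following hold, with absolute implied constants.
\begin{enumerate}
\item For each $1\le\lambda\le m$, some chain of order $m$ has $O(\lambda2^{m/2})$ cooperators and fires with probability $1-O(\lambda^{-2})$.
\item Some chain of order $m$ has at most $41m+O(1)$ cooperators and fires with probability at least $2^{-O(m^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $X_j$, $G_j$ and $H_j$ have variance $O(2^j)$. Their means are $M_j$, $M_j+a_{j+1}+2$ and $M_j$, and $a_{j+1}\le D_j/5$. By Chebyshev's inequality, each of the last two conditions in \eqref{eq:good} fails at $j$ with probability $O(2^{-j/2})$.

For (1), take $i=\lfloor m/4\rfloor$ and $a_j=\lceil\lambda(m+2-j)2^{j/2}\rceil$. For large $m$ we have $a_j\le D_j/10$ whenever $i\le j\le m+1$. The number of cooperators is $O(4^i+\sum_ja_j)=O(\lambda2^{m/2})$. By Chebyshev's inequality, \eqref{eq:good} fails with probability at most
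\[
\sum_{j=i+1}^mO\Big(\frac1{\lambda^2(m+1-j)^2}+2^{-j/2}\Big)=O(\lambda^{-2}).
\]

For (2), take every $a_j=1$, so that each relay has $41$ cooperators. Let $i$ be a constant so large that $D_i\ge10$ and, for each $j>i$, the last two conditions in \eqref{eq:good} each hold with probability at least $1/2$. We have
\[
\Pr(X_j=M_j)=\frac12\binom{2M_j}{M_j}4^{-M_j}\ge\frac1{4\sqrt{M_j}} .
\]
By independence, \eqref{eq:good} holds with probability at least $\prod_{j=i+1}^m(16\sqrt{M_j})^{-1}=2^{-O(m^2)}$.
\end{proof}

\begin{theorem}\label{thm:quartic}
Let $1<T<4/3$. For every $\varepsilon>0$ there is $c>0$ with the following property. For all large $k$, there is a set of at most $k$ cooperators in the infinite grid from which, with probability at least $1-\varepsilon$, the process terminates with at least $ck^4$ cooperators.
\end{theorem}

\begin{proof}
In Lemma \ref{lem:two}(1), fix $\lambda$ so that the failure probability is at most $\varepsilon$. We may choose $m$ with $2^{m/2}=\Theta(k/\lambda)$ so that the chain has at most $k$ cooperators. If it fires, it ends with $(8+o(1))4^m$ cooperators.
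\end{proof}

\begin{theorem}\label{thm:log}
Let $1<T<4/3$. For all large $R$, there is a set of at most $41\log_2R+O(1)$ cooperators in the infinite grid from which, with probability at least $e^{-O(\log^2R)}$, the process terminates with a ball of radius $R$ filled by cooperators.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:two}(2) with $m=\lceil\log_2R\rceil$.
\end{proof}

Theorem \ref{thm:log} limits any extension of \cite[Corollary 7]{DJ} to general finite sets. Suppose that, for every set of at most $k$ cooperators and every $R$, the probability of ever having $R^2$ or more cooperators is at most $2e^{-R/L_k}$. Taking $R=2^{k/41-O(1)}$ gives $R/L_k=O(k^2)$. Hence $L_k\ge2^{k/42}$ for all large $k$.

\section{Large Clusters in the Toroidal Grid}\label{sec:torus}

Place several chains so that their balls are disjoint. If each would fire when alone, with the given marks, then by (F1) they stay at distance at least $5$ from one another. So they evolve together exactly as they do alone. Moreover, balls are squares in the turned coordinates, so disjoint balls of radius $\rho<n/2$ can cover all but a fraction $O(\rho/n+1/\rho)$ of the torus.

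\begin{theorem}\label{thm:sqrt}
Let $1<T<4/3$ and $k=k(n)\gg\sqrt n$. There is a set of at most $k$ cooperators in the $n\times n$ toroidal grid from which, a.a.s., the process terminates with $r_f=1-o(1)$.
\end{theorem}

\begin{proof}
Let $\omega\to\infty$ so slowly that $\omega^4\sqrt n\ll k$ and $\omega^2\ll\log n$. Take the chain of Lemma \ref{lem:two}(1) with $m=\lfloor\log_2(n/\omega)\rfloor$ and $\lambda=\omega^2$. Place $O(\omega^2)$ copies whose balls are disjoint and cover a fraction $1-o(1)$ of the torus. This uses $O(\omega^4\sqrt n)$ cooperators. All the copies fire with probability $1-O(\omega^{-2})$, and then $r_f=1-o(1)$ by (F3).
\end{proof}

We turn to the \emph{random start}, in which the vertices belong to $C_0$ independently with probability $p$. It would be too costly to require a chain to be surrounded only by defectors. However, clusters of one or two cooperators do no harm.

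Let $S$ be a set of vertices, and let $U$ contain every vertex within distance $10$ of $S$. The \emph{depth} of a vertex is its distance from the complement of $U$, and is infinite if $U$ is the whole torus. Call $(S,U)$ \emph{clean} if, in $C_0$, the cooperators within distance $3$ of $S$ are exactly the vertices of $S$, and $U\setminus S$ contains no path of three cooperators.

\begin{lemma}\label{lem:clean}
For $p\le1/2$, the pair $(S,U)$ is clean with probability at least $p^{25|S|}e^{-12p^3|U|}$. If it is clean, then at all vertices of depth at least $6$, the configuration $C_1$ agrees with the one obtained from $S$ alone using the same marks.
\end{lemma}

\begin{proof}
The first condition prescribes the strategies of at most $25|S|$ vertices, each with probability at least $p$. Given this, the second condition excludes at most $6|U|$ paths among the remaining vertices. Harris's inequality \cite{H} states that decreasing events are positively correlated under a product measure. So the second condition has conditional probability at least $(1-p^3)^{6|U|}\ge e^{-12p^3|U|}$.

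Suppose that $(S,U)$ is clean. A cluster outside $S$ with at least three vertices has all its vertices at depth at most $2$. By (W1), a weak defector is adjacent to a cluster with at least three vertices. So every vertex that starts to cooperate in round $0$ is adjacent to $S$ or has depth at most $3$.

A cluster outside $S$ with a vertex of depth at least $6$ therefore has at most two vertices and gains none during the round. By (W2), its vertices are weak at the start and when visited, so they all defect. Among the vertices within distance $3$ of $S$, only those within distance $1$ can change. These see the same strategies within distance $2$ as they would if $S$ were alone.
\end{proof}

\begin{theorem}\label{thm:random}
There is an absolute constant $c>0$ with the following property. Consider the process on the $n\times n$ toroidal grid with $1<T<4/3$, from the random start with $p=p(n)$. Put
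\[
s=\log(1/p),\qquad\mu=\min\Big\{s,\frac{\log n}s\Big\},
\]
and suppose that $\mu\to\infty$.
\begin{enumerate}
\item A.a.s.\ some ball of radius at least $e^{c\mu}$ comes to consist of persistent cooperators, and the process runs for at least $e^{2c\mu}$ rounds.
\item If $\log\log n\ll s\le\sqrt{\log n}$, then a.a.s.\ no ball of radius $\lceil e^{5\mu}\rceil$ ever consists of cooperators.
\end{enumerate}
In particular, for $p=e^{-\sqrt{\log n}}$ the largest ball ever filled by cooperators a.a.s.\ has radius $e^{\Theta(\sqrt{\log n})}$.
\end{theorem}

\begin{proof}
(1) Let $m=\lfloor\kappa\mu\rfloor$ for a small constant $0<\kappa\le1$. Let $S$ be the chain of Lemma \ref{lem:two}(2), with ball $\Lambda$. Let $U$ be the concentric ball whose radius is larger by $|\Lambda|+10$. Then $|U|=O(16^m)$. Since $m\le s$ and $\log16<3$, we have $p^3|U|=O(1)$.

Call a translate of $(S,U)$ \emph{good} if it is clean and its marks would make the chain fire when alone. This depends only on the initial strategies and the marks in the translate of $U$. By Lemmas \ref{lem:two} and \ref{lem:clean}, it has probability at least
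\[
\exp\big(-O(ms+m^2+1)\big)=\exp\big(-O(ms)\big).
\]
As $ms\le\kappa\log n$, this is at least $1/n$ for a suitable absolute $\kappa$. Since $\mu\le\sqrt{\log n}$, the torus contains $n^{2-o(1)}$ disjoint translates of $U$. They are good independently, so a.a.s.\ one of them is good.

Consider a good translate. By Lemma \ref{lem:clean}, after round $0$ every cooperator that does not belong to the chain has depth at most $5$. A vertex can start to cooperate only if it has a cooperator neighbour at the start of the round. So these other cooperators advance by at most one step per round, and for $|\Lambda|$ rounds they remain at distance at least $6$ from $\Lambda$. The chain therefore completes its run as if alone.

By (F2) and (F3), this takes at least $4^m$ rounds. By (F3) and Lemma \ref{lem:cross}, it leaves a ball of radius $2^m$ of persistent cooperators. We may take $c=\kappa/2$.

(2) Here $\mu=s$, so $e^{5\mu}=p^{-5}$. Consider the pattern on the ball of radius $4$ about $(1,1)$ whose cooperators are the nine vertices of the crosses centred at $(0,0)$ and $(2,2)$. The ball has $41$ vertices, so the pattern has probability at least $2^{-32}p^9$. The nine cooperators are persistent by Lemma \ref{lem:cross}. Three of them are adjacent to the defector $(2,0)$, which by (W1) never cooperates.

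A ball of radius $\lceil p^{-5}\rceil=n^{o(1)}$ contains $\Omega(p^{-10})$ disjoint balls of radius $4$. It therefore contains no copy of the pattern with probability at most $e^{-\Omega(1/p)}$. This is $o(n^{-2})$, since $s\gg\log\log n$. A union bound over the $n^2$ centres completes the proof.
\end{proof}

If $\log\log n\ll\log(1/p)\ll\log n/\log\log n$, then $\mu\gg\log\log n$. In this whole range, a.a.s.\ some cluster that starts with $41$ cooperators grows beyond every fixed power of $\log n$. So the confinement to radius $\log^2n$ used in \cite{DJ} fails there, and no larger exponent restores it.

Our last result concerns the sparsest case. For $p\ll n^{-2/3}$, a.a.s.\ $r_f=0$ \cite[Theorem 19]{DJ}, and a lone cluster of four cooperators spreads a distance of order $n$ with probability only $e^{-\Omega(n)}$. When $p$ is a fixed power of $n$, a takeover is much more likely than this suggests.

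\begin{theorem}\label{thm:rare}
Let $1<T<4/3$. For every $\varepsilon>0$ there is $A>0$ such that the following holds for all large $n$ and all $0<p\le n^{-2/3}$. From the random start on the $n\times n$ toroidal grid, the process terminates with $r_f\ge1-\varepsilon$ with probability at least $\exp(-A\log n\log(1/p))$.
\end{theorem}

\begin{proof}
Take the chain of Lemma \ref{lem:two}(2) with $m=\lfloor\log_2(\eta n)\rfloor$, where $\eta=\eta(\varepsilon)>0$ is small. Place a bounded number of copies whose balls are disjoint and cover a fraction at least $1-\varepsilon/2$ of the torus. Let $S$ be their union, and let $U$ be the whole torus. Then $|S|=O(\log n)$ and $p^3|U|\le1$, where implied constants now depend on $\varepsilon$.

By Lemma \ref{lem:clean}, $(S,U)$ is clean with probability at least $p^{O(\log n)}$. In that case the process agrees after round $0$ with the process started from $S$. Independently, the marks make all the copies fire with probability at least $e^{-O(\log^2n)}$, and then $r_f\ge1-\varepsilon$ by (F3). The bound follows because $\log(1/p)\ge\frac23\log n$.
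\end{proof}

\section{Conclusion}

The relay $Y_1$ is stable when alone, yet inside a chain it can grow arbitrarily large. A catalogue of how single clusters evolve therefore cannot by itself bound the growth of several. The chains found in Theorem \ref{thm:random} occupy a negligible part of the torus, so our results limit confinement and tail bounds without contradicting the density estimates of \cite{DJ}.

We have not proved that the exponent $4$ in Theorem \ref{thm:quartic} or the exponent $1/2$ in Theorem \ref{thm:sqrt} is optimal. Both arise because the corner of a body of diameter $R$ fluctuates by about $\sqrt R$, and the next guide must be long enough to catch it. The upper bound in Theorem \ref{thm:random} concerns filled balls in part of the range of $p$, and says nothing about the running time.

This leaves three questions. (1) Can a single connected cluster of $k$ cooperators have expected final size $\gg k^2$? (2) Can $o(\sqrt n)$ cooperators convert a positive fraction of the torus with high probability? (3) Does the process from the random start a.a.s.\ terminate within $e^{O(\sqrt{\log n})}$ rounds for every $p=p(n)$?

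\end{document}
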